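# Best Arm Identification in Restless Markov Bandits: Finite Memory Typically Suffices for Two Arms, but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant $T^\star$ that governs the expected time needed to identify the best arm of a restless Markov bandit whose transition probability matrices (TPMs) are known up to a permutation. This constant is the value of an infinite-dimensional program indexed by the arm delays. We ask whether, for a typical instance, it is attained by a sampling rule with finite memory, and whether it has a finite-dimensional expression. We prove that the answers depend on the number of arms. With two arms, almost every instance has an exactly optimal rule that truncates the delays at a finite level, and $T^\star$ is real-analytic on a dense open set. With three or more arms and at least three states, both statements fail, even arbitrarily close to an instance with independent observations. There is an open set in which almost no instance has an optimal finite-memory rule, and in which the points of non-differentiability of $T^\star$ are dense. Consequently, $T^\star$ has no single-letter characterisation, not even one that is required to hold only for generic instances.

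## I. Introduction

A learner faces $K$ independent Markov chains, called arms, on a common finite state space. It observes one arm per time instant, and all the arms move whether or not they are observed. It knows the $K$ TPMs but not which arm has which. Its task is to name, with error probability at most $\epsilon$, the arm under whose stationary distribution a given function has the largest mean.

Karthik, Reddy and Tan [1] introduced this problem and bounded the expected stopping time in terms of a constant $T^\star$. The constant is a sup-min of information rates over the occupation measures of a Markov decision problem. That problem has infinitely many states, because it records each arm's *delay*, the time since the arm was last observed.

For independent observations [2] and for rested arms [3], the corresponding constants are values of finite-dimensional programs. The authors of [1] identify the unbounded delays as the obstacle to simplifying $T^\star$, to showing that its supremum is attained, and to running an optimal policy on a machine with finite memory. We determine when this obstacle is real.

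### A. Delays and Finite Memory

An old observation has an exponentially small effect on the present state of an arm. One therefore expects an optimal rule to treat all sufficiently long delays alike. This reasoning fails if two actions are exactly tied at infinite delay, since the exponentially small effects then decide between them.

Such a tie looks like a coincidence, but it is not easy to exclude. The value of an action depends on all later decisions, and there are uncountably many ways of making them. For two arms, we show that optimal decisions are so regular that only exponentially few sequences, with an arbitrarily small exponent, need to be considered. This suffices to exclude ties almost everywhere.

### B. The Effect of a Third Arm

With three arms, the learner must balance the evidence against several alternatives. The balance may call for observing one arm nearly all the time and another only occasionally. Waiting for a better moment to observe the second arm then costs nothing. The balance thus forces a tie at infinite delay, and the tie survives every small perturbation of the TPMs. If the slowest mode of the second arm is oscillatory, the best moments follow a rotation of the circle, and the rotation angle is almost always irrational.

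### C. Prior Works

Best arm identification belongs to Chernoff's theory of sequential design [4]. The formulation in terms of delays was used for odd arm identification in [5] and for best arm identification in [1]. The closest later work is [6], which obtains matching bounds for unknown TPMs from a one-parameter exponential family, under an imposed maximum delay. An age-of-information variant appears in [7]. For reward maximisation, truncation of the delays is used as an approximation in [8]; see [9] for a survey. We know of no earlier result on the exactness of finite memory for typical instances, or on the smoothness of $T^\star$.

Exact finite-memory solutions of partially observed problems go back to Sondik [10]. Codings of rotations occur in Kalman filter bandits [11] and in counterexamples to the finiteness conjecture for matrix products [12]. In ergodic optimisation, aperiodic optimisers are expected to be exceptional [13], and Contreras proved this for generic Lipschitz functions over expanding maps [14]. Our two-arm result is an analogue of this principle in a finite-dimensional family. Our three-arm result shows that the principle fails for best arm identification.

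Körner [15] raised the question of how to formalise single-letter characterisations, and Agarwal [16] used undecidability to exclude certain characterisations for channels with memory. We use o-minimality instead. The counting argument in Section IV follows a scheme familiar from Hochman's work on analytic families of self-similar sets [17].

### D. Contributions

- For two arms and any finite state space, we prove that almost every instance has an exactly optimal deterministic rule with truncated delays. We also prove that $T^\star$ is real-analytic on a dense open set.
- For every $K\ge3$ and every state space with at least three states, we determine the optimal sampling behaviour on an open set of instances. For almost every instance in this set, no finite-memory rule is optimal, even with randomisation.
- We prove that $T^\star$ is non-differentiable at a dense set of points of this open set. Any finite expression built from divergences, stationary distributions, eigenvalues and finite-dimensional optimisations therefore agrees with $T^\star$ only on a nowhere dense subset.
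- On the same open set, the supremum defining $T^\star$ is not attained. This answers a question in [1].

### E. Paper Organisation

Sections II and III set up the model and adjoin infinite delays to it. Section IV treats two arms, and Section V treats three or more. Section VI states the main result, and Section VII concludes. The longer proofs are in Appendices A–G.

## II. Notations and Preliminaries

Let $\mathcal A=\{1,\dots,K\}$ be the set of arms and $\mathcal S=\{1,\dots,S\}$ the state space, where $K,S\ge2$. An *instance* is a tuple $C=(P_1,\dots,P_K)$ of TPMs with positive entries. The set $\Theta$ of instances is an open convex subset of an affine space, and "almost every" refers to its Lebesgue measure. The row vector $\mu_a$ is the stationary distribution of $P_a$. Throughout, $M$ denotes a finite constant that may change from line to line.

We label the arms so that arm 1 is the best. An *alternative* is a permutation $\sigma$ with $\sigma(1)\ne1$, under which arm $a$ has TPM $P_{\sigma(a)}$. The function defining the best arm enters only through this labelling, so the quantities below are defined on all of $\Theta$. Put
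$$D_{ab}(d,i)=D_{\mathsf{KL}}\big(P_a^d(\cdot|i)\,\|\,P_b^d(\cdot|i)\big).$$

### A. Delays, Last Observed States, and Flows

Each arm is selected once at the start. Thereafter, the learner's state is $s=(s_1,\dots,s_K)$, where $s_a=(d_a,i_a)$ consists of the delay and the last observed state of arm $a$. Let $\mathbb S$ be the set of such tuples in which exactly one delay equals 1. Selecting arm $a$ yields an observation $k\sim P_a^{d_a}(\cdot|i_a)$, sets $s_a$ to $(1,k)$, and increases the other delays by one. Denote this transition kernel by $Q_C$.

A *flow* is a probability distribution $\nu$ on state-action pairs such that
$$\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)\,Q_C(s'|s,a)\quad\text{for all }s'.\tag{1}$$
Let $\mathcal N$ be the set of flows on $\mathbb S\times\mathcal A$, and let $\mathcal N_R$ consist of those supported on delays at most $R$. Following [1, Secs. V-A and VI], define
$$L_\sigma(\nu)=\sum_{s,a}\nu(s,a)\,D_{a\sigma(a)}(s_a),\qquad T^\star(C)=\sup_{\nu\in\mathcal N}\ \min_\sigma L_\sigma(\nu).\tag{2}$$
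Define $T_R^\star(C)$ in the same way, with $\mathcal N_R$ in place of $\mathcal N$.

### B. Sampling Rules and Problem Definition

A *sampling rule* selects arms indefinitely on the basis of the history. It may be tailored to $C$, as is the rule that the policy of [1] follows once its estimate has settled on $C$. If $\nu_n$ is the expected empirical distribution of the first $n$ state-action pairs, the rule's *rate* is
$$\min_\sigma\ \liminf_{n\to\infty}L_\sigma(\nu_n).$$
This is the smallest growth rate of an expected log-likelihood ratio against an alternative. The rule is *optimal* if its rate is $T^\star(C)$.

A rule has *finite memory* if it maintains a variable $m$ in a finite set $\mathcal M$, selects arm $a$ with probability $\pi(a|m)$, and on observing $k$ moves to $m'$ with probability $q(m'|m,a,k)$. The initial value of $m$ may be random, so finite mixtures of such rules are included. A rule is *truncated* if, for some $R$, its selection is a function of $(\min\{d_a,R\},i_a)_{a\in\mathcal A}$. Truncated rules have finite memory, and they need not keep the delays bounded.

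Our goal is to determine whether optimal finite-memory rules typically exist, and how regular the function $T^\star$ is.

## III. Infinite Delays

Compactify $\mathbb N\times\mathcal S$ by one point $\infty$. At that point, interpret $P_a^d(\cdot|i)$ as $\mu_a$. The enlarged state space $\bar{\mathbb S}$ is countable and compact, $Q_C$ preserves continuity, and each $D_{ab}$ is continuous. Hence the set $\bar{\mathcal N}$ of flows on $\bar{\mathbb S}\times\mathcal A$ is weakly compact, and each $L_\sigma$ is continuous on it.

Let $\Pi(\epsilon)$ be the set of identification policies with error probability at most $\epsilon$ under every assignment of the TPMs. Write $\tau(\pi)$ for the stopping time of a policy $\pi$.

**Lemma 1.** For every $C\in\Theta$,
$$T^\star(C)=\max_{\nu\in\bar{\mathcal N}}\min_\sigma L_\sigma(\nu)=\lim_{R\to\infty}T_R^\star(C),$$
and no sampling rule has a larger rate. If arm 1 is the unique best arm, then
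$$\lim_{\epsilon\downarrow0}\ \inf_{\pi\in\Pi(\epsilon)}\frac{\mathbb E_C^\pi[\tau(\pi)]}{\log(1/\epsilon)}=\frac1{T^\star(C)}.\tag{3}$$

*Proof:* See Appendix A. ∎

This preparatory lemma supplies, for positive TPMs, the limit left open in [1]. Equation (3) uses the bounds of [1] and gives $T^\star$ its operational meaning. Our other proofs do not depend on (3).

## IV. Two Arms

Let $K=2$. The only alternative is the swap, so $T^\star$ is an optimal average reward. For an arm $a$, let $b$ denote the other arm, and put $r_a=D_{ab}$.

We write a state as $(a,i,j,d)$. Here arm $a$ has just been observed in state $i$, and arm $b$ has last observed state $j$ and delay $d\in\{2,3,\dots,\infty\}$. The value of $j$ is ignored when $d=\infty$. The learner either *stays* on arm $a$ or *switches* to arm $b$.

### A. The Optimality Equation

By a *solution* we mean a number $g$ and a continuous function $V$ such that
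$$g+V(a,i,j,d)=\max\Big\{r_a(1,i)+\sum_kP_a(k|i)V(a,k,j,d+1),\ \ c_d(i)\Big\},\tag{4}$$
where
$$c_d(i)=r_b(d,j)+\sum_kP_b^d(k|j)\,V(b,k,i,2).$$

**Lemma 2.** A solution exists with $|V|\le M$ and $|V(a,i,j,d)-V(a,i,j,\infty)|\le M\beta^d$, where $M$ and $\beta<1$ are locally uniform in $C$. For every solution, $g=T^\star(C)$, and every rule that always attains the maximum in (4) is optimal.

*Proof:* See Appendix B. ∎

Let $F_d(i)$ be the first entry of the maximum in (4) minus the second. Like $c_d$, it also depends on $(a,j)$. Writing $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, we obtain
$$F_d=r_a(1,\cdot)-g+P_ac_{d+1}-c_d+P_aF_{d+1}^+.\tag{5}$$
The solution has a *tie at infinity* if $F_\infty(i)=0$ for some $a$ and $i$.

Let $g_a=\sum_i\mu_a(i)r_a(1,i)$ be the rate of always selecting arm $a$, and set
$$\Theta_+=\{C:T^\star(C)>\max\{g_1,g_2\}\}.$$
Multiplying (5) at $d=\infty$ by $\mu_a$ gives $\mu_aF_\infty^-=g-g_a$. Thus, on $\Theta_+$, each arm $a$ has a state $i_a^*$ with
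$$F_\infty(i_a^*)<0.\tag{6}$$

### B. Optimal Decisions Nearly Repeat

A *pattern* is a sequence $\omega=(\omega_d)_{d\ge2}$ in which $\omega_d$ prescribes staying or switching for every $(a,i,j)$ at delay $d$. Its letters lie in a finite set $\Sigma$. A pattern is *greedy* if it attains the maximum in (4). It is *rigid* if, for every $\varepsilon>0$, there is $q\ge1$ such that $\{d:\omega_{d+q}\ne\omega_d\}$ has upper density less than $\varepsilon$.

**Lemma 3.** For almost every $C$, every solution has a rigid greedy pattern.

*Proof:* We show that any decisions which do not eventually have period at most two are governed by irrational rotations. The details are in Appendix C. ∎

### C. Ties Are Not Identities

Fix states $i_1^*,i_2^*$ and an integer $d_0$. Let $\Omega$ be the set of patterns that switch at $(a,i_a^*,j,d)$ for all $a,j$ and all $d\ge d_0$. It is compact in the product topology.

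A *run* starts in a state with $d=2$ and ends with the next switch. For $\omega\in\Omega$, let $R^\omega$ and $N^\omega$ be the vectors of expected rewards and durations of runs. Let $Q^\omega$ be the transition matrix between the starting states of successive runs. Appendix D shows that
$$v=R^\omega-gN^\omega+Q^\omega v\tag{7}$$
determines $g=g^\omega$ uniquely, and $v=v^\omega$ up to an additive constant. The number $g^\omega$ is the rate of $\omega$.

Fix also an arm $a$, a state $i\ne i_a^*$, and a set $B\subseteq\mathcal S$ containing $i$ and $i_a^*$. Let $(X_t)$ be a chain with TPM $P_a$ started at $i$, and let $\tau=\min\{t\ge1:X_t\in B\}$. With $\bar c^{\,\omega}(k)=\sum_l\mu_b(l)v^\omega(b,l,k,2)$, define
$$\Delta^\omega(C)=\mathbb E\Big[\sum_{t<\tau}\big(r_a(1,X_t)-g^\omega\big)+\bar c^{\,\omega}(X_\tau)\Big]-\bar c^{\,\omega}(i).\tag{8}$$

**Lemma 4.** For each $\omega\in\Omega$, the functions $g^\omega$ and $\Delta^\omega$ are real-analytic on $\Theta$, and $\Delta^\omega\not\equiv0$. Moreover, each point of $\Theta$ has a neighbourhood $O$ and constants $M,\gamma>0$ and $\beta\in(0,1)$ such that:

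1. $|\Delta^\omega-\Delta^{\omega'}|\le M\beta^n$ on $O$ whenever $\omega,\omega'\in\Omega$ agree up to delay $n$;
2. $\operatorname{Leb}\{C\in O:|\Delta^\omega(C)|\le t\}\le Mt^\gamma$ for all $\omega\in\Omega$ and $t>0$.

*Proof:* See Appendix D. ∎

### D. Almost No Instance Has a Tie

**Proposition 1.** The set of $C\in\Theta_+$ at which some solution has a tie at infinity has measure zero.

*Proof:* Take such a $C$ for which Lemma 3 holds, and let $\omega$ be a rigid greedy pattern of that solution. By (6), $\omega\in\Omega$ for suitable $i_1^*,i_2^*,d_0$. Summing (4) over a run shows that $(g,V)$ solves (7). Let $(a,i)$ be the location of the tie, and put $B=\{k:F_\infty(k)\le0\}$. Iterating (5) up to time $\tau$ gives $\Delta^\omega(C)=F_\infty(i)=0$.

There are countably many choices of $(i_1^*,i_2^*,d_0,a,i,B)$. It therefore suffices to fix one choice and one neighbourhood $O$ from Lemma 4. Let $h$ be the binary entropy function, and choose $\varepsilon\in(0,1/2)$ with
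$$|\Sigma|^\varepsilon e^{h(\varepsilon)}\beta^\gamma<1.$$

Let $\mathcal W_{n,q}$ be the set of prefixes $(\omega_2,\dots,\omega_n)$ of patterns in $\Omega$ having at most $\varepsilon n$ indices with $\omega_{d+q}\ne\omega_d$. Such a prefix is determined by its first $q$ letters and by the positions and values of the changes. Hence $|\mathcal W_{n,q}|\le|\Sigma|^{q+\varepsilon n}e^{nh(\varepsilon)}$.

Extend each prefix to a pattern by always switching after delay $n$, and put
$$E_{n,q}=\bigcup_{w\in\mathcal W_{n,q}}\{C\in O:|\Delta^w(C)|\le M\beta^n\}.$$
By part 2 of Lemma 4, $\operatorname{Leb}(E_{n,q})\to0$ as $n\to\infty$. By rigidity and part 1, every instance under consideration belongs to $\bigcup_q\liminf_nE_{n,q}$, which is a null set. ∎

## V. Three or More Arms

Let $K\ge3$ and $S\ge3$. Write $L_2$ and $L_3$ for the functionals $L_\sigma$ of the swaps $(1\,2)$ and $(1\,3)$.

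### A. A Base Instance

Let $[p_1,p_2,p_3]$ be the row vector that assigns $p_1$ and $p_2$ to states 1 and 2, and spreads $p_3$ evenly over the other states. Let $x=(1,-1,0,\dots,0)$. For small $\delta\ge0$, define the instance $C_\delta$ by
$$\begin{aligned}
P_1(\cdot|i)&=[\tfrac13,\tfrac13,\tfrac13],&P_2(\cdot|i)&=[\tfrac12,\tfrac14,\tfrac14],\\
P_3(\cdot|i)&=[\tfrac14,\tfrac14,\tfrac12]+\delta x_i[1,1,-2],\qquad&P_k(\cdot|i)&=[\tfrac1{10},\tfrac1{10},\tfrac45]\quad(k\ge4).
\end{aligned}$$
The instance $C_0$ has independent observations. Near $C_0$, arm 1 is the unique best arm for the indicator function of state 2.

Call $s$ an *opportunity* if $s_1=(1,1)$, and a *return state* if $s_1=(2,1)$ and $d_2=1$. A state-action pair is *simple* if it selects

- (i) arm 1 when $d_1=1$,
- (ii) arm 2 at an opportunity, or
- (iii) arm 1 at a return state.

For any instance and $b\in\{2,3\}$, let $\ell_b=\sum_i\mu_1(i)D_{1b}(1,i)$. Let $h_b$ solve $h_b=D_{1b}(1,\cdot)-\ell_b+P_1h_b$ with $\mu_1h_b=0$, and put
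$$\kappa_b=h_b(1)+2\ell_b-D_{1b}(2,1)-(P_1^2h_b)(1).$$
Thus $\ell_b$ is the information rate against the swap $(1\,b)$ when only arm 1 is selected. The number $\kappa_b$ is the information from arm 1 that is lost by leaving it for one step at an opportunity. Both are analytic in $C$.

### B. A Timing Problem

We next choose the opportunities so as to maximise the information per selection of arm 2. For $\psi:\mathcal S\to\mathbb R$, put
$$\xi_d(j)=D_{21}(d,j)+(P_2^d\psi)(j),\qquad W_d(i,j)=\sup_\tau\mathbb E_i[\xi_{d+\tau}(j)].$$
Here $(X_t)$ has TPM $P_1$ and starts at $i$. The supremum is over stopping times $\tau\in\{0,1,\dots,\infty\}$ with $X_\tau=1$ on $\{\tau<\infty\}$. Consider the equation
$$J+\psi(j)=\sum_iP_1^2(i|1)\,W_2(i,j),\qquad\mu_2\psi=0.\tag{9}$$

The right-hand side is a supremum of affine functions of $\psi$. Their coefficient vectors are probability vectors with all entries at least $\min_{j,k}P_2(k|j)$. It is therefore a contraction in the span seminorm, locally uniformly in $C$. Hence (9) has a unique solution $(J,\psi)$, and this solution is continuous in $C$. We use this $\psi$ from now on.

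Let
$$G_d(j)=\sum_kP_1(k|1)W_{d+1}(k,j)-\xi_d(j)$$
be the advantage of letting an opportunity pass. At an opportunity with $s_2=(d,j)$, we call arm 1 *greedy* if $G_d(j)\ge0$, and arm 2 *greedy* if $G_d(j)\le0$. Simple pairs at all other states are also called greedy.

**Lemma 5.** For every sufficiently small $\delta>0$, the following statements hold on some neighbourhood $O_\delta$ of $C_\delta$. Put
$$\lambda=\frac{\kappa_3}{J-\kappa_2},\qquad w^\star=\frac{\ell_3-\ell_2}{J-\kappa_2+\kappa_3}.$$

1. We have $\kappa_3>0$, $\lambda>0$, $0<w^\star<1/17$, and $P_1(1|i)>1/4$ for all $i$. Pointwise, $D_{2k}>D_{21}$ for $k\ge3$, and $D_{1k}>D_{13}$ for $k\ge4$.
2. A flow supported on simple pairs that selects arm 2 with frequency $w$ has $L_3=\ell_3-w\kappa_3$.
3. There is a continuous function $\Lambda\ge0$, vanishing exactly on the greedy simple pairs, such that every $\nu\in\bar{\mathcal N}$ satisfies
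$$L_3(\nu)+\lambda L_2(\nu)=\ell_3+\lambda\ell_2-\sum_{s,a}\nu(s,a)\Lambda(s,a).\tag{10}$$

*Proof:* See Appendix E. ∎

We now give arm 2 a weak oscillating mode.

**Lemma 6.** The set $O_\delta$ contains a non-empty open set $\mathcal U$, arbitrarily close to $C_\delta$, with the following properties. On $\mathcal U$, the matrix $P_2$ has a simple eigenvalue $\zeta=\rho e^{\mathrm i\phi}$ with $|\phi-\pi/2|<\pi/18$. There are continuous real functions $\vartheta_j$ on $\mathcal U$ such that, for all $j$ and all finite $d\ge2$,
$$\cos(d\phi+\vartheta_j)\ge\tfrac12\ \Rightarrow\ G_d(j)<0,\qquad\cos(d\phi+\vartheta_j)\le-\tfrac12\ \Rightarrow\ G_d(j)>0.\tag{11}$$
The instances in $\mathcal U$ with $\phi/\pi$ rational form a null and meagre set.

*Proof:* See Appendix F. ∎

### C. The Optimal Flows

**Proposition 2.** On $\mathcal U$,
$$T^\star=\ell_3-\frac{\kappa_3(\ell_3-\ell_2)}{J-\kappa_2+\kappa_3}.\tag{12}$$
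Every maximiser in $\bar{\mathcal N}$ is supported on greedy simple pairs and selects arm 2 with frequency $w^\star$.

*Proof:* The right-hand side of (12) equals $t:=(\ell_3+\lambda\ell_2)/(1+\lambda)$. By (10), $\min\{L_2,L_3\}\le t$ for every flow. Equality forces $\Lambda=0$ on the support and $L_3=t$. Part 2 of Lemma 5 then gives the frequency $w^\star$.

To attain $t$, first select arm 1 and then follow a greedy rule. Since $|\phi-\pi/2|<\pi/18$, the first condition in (11) holds for at least one of any four consecutive delays. Given the past, an opportunity occurs at that delay with probability at least $1/4$. The conditional mean time between selections of arm 2 is therefore at most $17$. A limit point of the rule's occupation measures is a flow with $\Lambda=0$ on its support, and it selects arm 2 with frequency at least $1/17$.

The flow that selects only arm 1 also has $\Lambda=0$ on its support, because $G_\infty=0$. Mix these two flows so that arm 2 has frequency $w^\star$. The mixture has $L_3=t$, and hence $L_2=t$ by (10).

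It remains to check the other alternatives at this mixture, which selects only arms 1 and 2. By part 1 of Lemma 5, $L_\sigma\ge L_2$ if $\sigma(1)=2$, and $L_\sigma\ge L_3$ if $\sigma(1)\ge3$. ∎

### D. Finite Memory Does Not Suffice

**Proposition 3.** If $C\in\mathcal U$ and $\phi/\pi$ is irrational, then no finite-memory rule is optimal.

*Proof:* Suppose that a finite-memory rule is optimal. Its memory and the learner's state form a Markov chain on the countable compact space $\mathcal M\times\bar{\mathbb S}$. A weak limit point of the time-averaged laws is a stationary distribution. Its state-action marginal is a maximiser in $\bar{\mathcal N}$. The set of atoms of this stationary distribution is closed under transitions of positive probability. By Proposition 2, the rule uses only greedy simple pairs at every atom.

Since $w^\star>0$, some atom consists of a memory value $m_0$ and a return state, say with $s_2=(1,j)$. For $A\subseteq\mathcal M$, let
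$$\Gamma_k(A)=\{m':q(m'|m,1,k)>0\text{ for some }m\in A\}.$$
Put $A_1=\{m_0\}$ and $A_{d+1}=\Gamma_2(A_d)$. The rule must keep selecting arm 1 as long as that arm shows state 2. Hence every $m\in\Gamma_1(A_{d-1})$ forms an atom together with an opportunity at which $s_2=(d,j)$.

The non-empty sets $\Gamma_1(A_{d-1})$ are eventually periodic in $d$. Because $\phi/\pi$ is irrational, each arithmetic progression contains arbitrarily large delays of both kinds in (11). Some memory value must therefore select arm 2 with probability one and also arm 1 with probability one, a contradiction. ∎

### E. Dense Non-Differentiability

**Proposition 4.** The function $T^\star$ is continuous on $\mathcal U$, and the points at which it is not differentiable are dense in $\mathcal U$.

*Proof:* Continuity follows from (12). For the second assertion, we vary $\phi$ until the decision at one long delay changes, and show that this produces a corner. The details are in Appendix G. ∎

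## VI. The Main Result

**Theorem 1.** Consider best arm identification with $K$ restless Markov arms on $S$ states, with TPMs known up to a permutation.

1. Let $K=2$ and $S\ge2$. Almost every instance has an optimal truncated sampling rule, and $T^\star$ is real-analytic on a dense open subset of $\Theta$.
2. Let $K\ge3$ and $S\ge3$. Every neighbourhood of the instance $C_0$ contains a non-empty open set $\mathcal U$ such that:
   - (a) outside a null and meagre subset of $\mathcal U$, no finite-memory sampling rule is optimal;
   - (b) the points at which $T^\star$ is not differentiable are dense in $\mathcal U$;
   - (c) throughout $\mathcal U$, the supremum in (2) is not attained, and $T_R^\star<T^\star$ for every $R>K$.

*Proof:* Let $K=2$. Outside $\Theta_+$, it is optimal always to select one fixed arm. At almost every point of $\Theta_+$, Proposition 1 shows that $F_d(i)$ has the strict sign of $F_\infty(i)$ for all large $d$. A greedy rule is then truncated, and it is optimal by Lemma 2.

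We turn to analyticity. Along any convergent sequence of instances, the solutions supplied by Lemma 2 have a uniformly convergent subsequence, whose limit is a solution. In particular, $T^\star$ is continuous and $\Theta_+$ is open.

Let $C\in\Theta_+$ be a point at which no solution has a tie at infinity. For some $R$, the supplied solutions satisfy $F_d(i)F_\infty(i)>0$ for all $a,i,j$ and $d\ge R$, throughout a neighbourhood of $C$. Otherwise a subsequential limit would be a solution at $C$ with a tie. On that neighbourhood, (6) and Lemma 4 show that $T^\star$ is the maximum of finitely many analytic functions $g^\omega$. On the interior of $\Theta\setminus\Theta_+$, it equals $\max\{g_1,g_2\}$. These open sets have a dense union, and a finite maximum of analytic functions is analytic on a dense open set. This proves part 1.

Parts 2(a) and 2(b) follow from Lemma 6 and Propositions 3 and 4. For 2(c), a maximiser never selects arm 3. Equation (1) then gives zero mass to $\{d_3=1\}$ and, inductively, to every finite value of $d_3$. So no maximiser belongs to $\mathcal N$. Since $\mathcal N_R\subset\mathcal N$ is compact, $T_R^\star<T^\star$. ∎

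To state the consequence for single-letter characterisations, call a function of $C$ a *finite formula* if it is definable in $\mathbb R_{\mathrm{an},\exp}$. This is the real field with the exponential function and the restrictions of analytic functions to compact boxes. A finite formula may use real constants, arithmetic, logarithms, case distinctions, and finitely many suprema and infima over finite-dimensional sets described in the same way.

The class includes divergences, stationary distributions, eigenvalues, and optimisations over auxiliary random variables of bounded cardinality. It contains each $T_R^\star$. It also contains the finite linear program to which (2) reduces for independent observations.

**Corollary 1.** For $K\ge3$ and $S\ge3$, any finite formula agrees with $T^\star$ only on a nowhere dense subset of $\mathcal U$. Given countably many finite formulas, $T^\star$ differs from all of them outside a meagre subset of $\mathcal U$.

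*Proof:* The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [18], [19]. A function on an open set that is definable in an o-minimal expansion of the real field is continuously differentiable on a dense open subset [20, Ch. 7]. Suppose a finite formula agreed with $T^\star$ on a dense subset of some non-empty open set in $\mathcal U$. By continuity, the two would agree on a smaller open set on which the formula is differentiable. This contradicts Proposition 4. The second assertion follows by taking a countable union. ∎

## VII. Concluding Remarks and Discussion

1. The aperiodic behaviour in Section V is required of identification policies as well as sampling rules. By Appendix A, the normalised occupation measures of policies that attain the limit (3) accumulate only at maximisers. Such policies must therefore obey (11) in the limit.

2. Our results concern exact optimality. By Lemma 1, bounded delays still approach $T^\star$ arbitrarily closely.

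3. Part 1 of Theorem 1 also holds for maximising the average of a fixed non-constant reward $f$ with two restless arms. Take $r_a(d,i)=(P_a^df)(i)$. The expansion (13) below is then exact and needs no last mode. If every $A_u$ in Appendix C vanishes for every mode, the estimate used there gives $F_d(u)=0$ eventually, so no class is unsettled. In Appendix D, take $\alpha_a=\mu_af$. The rest of the proof is unchanged.

4. We have not settled the case $K\ge3$, $S=2$, in which all eigenvalues are real. Nor have we determined how much of $\Theta$ behaves like $\mathcal U$, or treated unknown TPMs.

## Appendix A: Proof of Lemma 1

For any sampling rule, $\nu_n$ satisfies (1) up to a total error of $2/n$. Its limit points therefore lie in $\bar{\mathcal N}$. For the first assertion, it remains to prove that the convex set $\bigcup_R\mathcal N_R$ is weakly dense in $\bar{\mathcal N}$.

A flow $\nu$ is stationary under the rule $\nu(s,a)/\sum_{a'}\nu(s,a')$. Since the state space is countable, $\nu$ is a mixture of flows supported on positive recurrent classes. We may thus assume that it has one class. Fix a state $s_0$ in that class.

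Use blocks of length $n+K$. For the first $n$ steps, follow this rule with a virtual state that starts at $s_0$ and is updated with the true observations. Then select arms $1,\dots,K$ in order. No delay exceeds $n+K$.

Let $p>0$ be the smallest TPM entry. Within a block, only the first observation of each arm can have a conditional law different from the one prescribed by the virtual state. Given the past, the law of the virtual trajectory thus has density at most $p^{-K}$ with respect to that of the chain started at $s_0$. By the ergodic theorem, block averages of a continuous function converge in $L^1$ to its $\nu$-average, uniformly over the past.

After $t$ steps, each virtual coordinate either equals the true one, or both have delay greater than $t$. Uniform continuity gives the same limit for the true trajectory. A limit point of the occupation measures of the block rule lies in $\mathcal N_{n+K}$, and these flows converge to $\nu$ as $n\to\infty$.

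For (3), the main theorem of [1, Sec. VIII] bounds the upper limit by $1/\lim_RT_R^\star(C)$. Conversely, take policies in $\Pi(\epsilon)$ with finite expected stopping times. Let $n_\epsilon(s,a)$ be their expected state-action counts. The change of measure in [1, App. A] gives
$$\sum_{s,a}n_\epsilon(s,a)D_{a\sigma(a)}(s_a)\ge(1-o(1))\log(1/\epsilon)\quad\text{for every }\sigma.$$
The total count therefore tends to infinity. The counts satisfy (1) up to a total error of 2, arising from the initial and final states; see also [6]. Their normalised limit points lie in $\bar{\mathcal N}$, which proves the lower bound in (3). ∎

## Appendix B: Proof of Lemma 2

We use the standard vanishing discount argument. Let $V_\alpha$ be the optimal value with discount factor $\alpha$, so that $0\le(1-\alpha)V_\alpha\le M$. Switching at every step reaches any prescribed state $s'$ with $d=2$ at a time $\tau$ of bounded mean. Hence
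$$V_\alpha(s)\ge\mathbb E[\alpha^\tau]V_\alpha(s')\ge V_\alpha(s')-M.$$
In particular, the values at states with $d=2$ have bounded span.

The number $V_\alpha(a,i,j,d)$ is the value of a stopping problem for the chain $P_a$. Stopping at time $t$ in state $i'$ pays
$$r_b(d+t,j)+\alpha\sum_kP_b^{d+t}(k|j)V_\alpha(b,k,i',2).$$
By geometric convergence and the span bound, this differs from the payoff for $d=\infty$ by at most $M\beta^d$. Therefore $|V_\alpha(a,i,j,d)-V_\alpha(a,i,j,\infty)|\le M\beta^d$. Applying this also with $d=2$ shows that $V_\alpha$ has bounded span on the whole space. All constants are locally uniform in $C$.

Subtract the value at one fixed state, and let $\alpha\uparrow1$ along a suitable subsequence. The limit is a solution with the stated bounds.

For any solution, integrating (4) against a flow gives $T^\star\le g$. Summing (4) along a rule that attains the maximum shows that its rate is $g$. Lemma 1 then gives $g=T^\star$. ∎

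## Appendix C: Proof of Lemma 3

### A. An Expansion of the Switching Payoff

Let $\zeta_a$ be an eigenvalue of $P_a$ of largest modulus among those different from 1. Let $y_a$ and $z_a$ be its right and left eigenvectors, with $z_ay_a=1$. We impose two conditions.

- **(G1)** The eigenvalues of $P_1$ and $P_2$ other than 1 are simple and non-zero. Their moduli are distinct, apart from conjugate pairs, and no modulus is the square of another. Each non-real eigenvalue has an argument that is an irrational multiple of $\pi$.
- **(G2)** For each $a$, the vector $y_a$ has no zero entry, and $\sum_kz_a(k)\mu_b(k)/\mu_a(k)\ne0$.

These conditions hold almost everywhere. Repeated or zero eigenvalues are proper algebraic conditions. Near a matrix with simple spectrum, the real eigenvalues and the moduli and arguments of the conjugate pairs can be varied independently, with the eigenvectors fixed. This gives (G1).

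If $y_a(j)=0$, then the rows $P_a^n(\cdot|j)$, $0\le n<S$, are linearly dependent. Their determinant is a non-zero polynomial, as a cyclic permutation matrix shows. For fixed $P_a$, the last condition in (G2) fails only when $\mu_b$ lies in a proper affine subset of the simplex, which is a null condition on $P_b$.

Fix $(a,j)$. Put $p=P_b^d(\cdot|j)-\mu_b$ and $p'=P_a^d(\cdot|j)-\mu_a$. Taylor's formula gives
$$r_b(d,j)-r_b(\infty)=\sum_k\Big[p(k)\log\frac{\mu_b(k)}{\mu_a(k)}-p'(k)\frac{\mu_b(k)}{\mu_a(k)}+\frac{p(k)^2}{2\mu_b(k)}\Big]+O\big(|p|^3+|p||p'|+|p'|^2\big).$$
Let $\rho_0=\max\{|\zeta_a|,|\zeta_b|^2\}$ and $\tilde c_d=c_d-c_\infty$. Then
$$\tilde c_d(i)=\sum_{\text{modes}}\rho^d\Big(\gamma_0+\operatorname{Re}\big(\gamma(i)e^{\mathrm id\phi}\big)\Big)+o(\rho_0^d).\tag{13}$$
The sum has finitely many *modes* $(\rho,\phi,\gamma_0,\gamma)$, with distinct moduli $\rho\in[\rho_0,1)$.

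The modes with $\rho>\rho_0$ come from eigenvalues of $P_b$ and have $\gamma_0=0$. The last mode has $\rho=\rho_0$ and comes from the term linear in $p'$ or the term quadratic in $p$. Its coefficients do not depend on $i$, and by (G2) they are not both zero. We take $\gamma_0>0$ only when it is the quadratic term and $\zeta_b$ is non-real.

Thus every mode is of one of two kinds. Either $\phi\in\{0,\pi\}$, $\gamma_0=0$ and $\gamma$ is real, or $\phi/\pi$ is irrational and $\gamma_0\ge0$.

### B. Removing the Settled Decisions

For $m\in\{1,2\}$, a *class* is a pair $u=(i,e)\in\mathcal S\times\mathbb Z_m$. Write $F_d(u)=F_d(i)$ for $d\equiv e\pmod m$. The class is *staying* if $F_d(u)\ge0$ eventually. It is *switching* if it is not staying and $F_d(u)\le0$ eventually. Otherwise it is *unsettled*.

Let $U$ be the set of unsettled classes, and suppose that $U\ne\emptyset$. For $u\in U$, the convergent sequence $F_d(u)$ changes sign infinitely often, so its limit is zero.

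Start a chain $(X_t)$ with TPM $P_a$ at $i$, and put $u_t=(X_t,e+t)$. Let $\tau\ge1$ be the first time at which $u_t$ is not staying. It has geometric tails because $P_a$ is positive. Iterate (5) up to $\tau$, and subtract the limit as $d\to\infty$. For $u\in U$ and large $d$, this gives
$$F_d(u)=\mathbb E_u[\tilde c_{d+\tau}(X_\tau)]-\tilde c_d(i)+\mathbb E_u\big[F_{d+\tau}^+(u_\tau);\,u_\tau\in U\big].\tag{14}$$

A mode contributes $\rho^dA_u(d\phi)$ to the first two terms, where
$$A_u(x)=\gamma_0(\mathbb E_u[\rho^\tau]-1)+\operatorname{Re}(\alpha_ue^{\mathrm ix}),\qquad\alpha_u=\mathbb E_u\big[\gamma(X_\tau)(\rho e^{\mathrm i\phi})^\tau\big]-\gamma(i).$$
For the last mode, $A_u\not\equiv0$, since its coefficients do not depend on the state and $\mathbb E_u[\rho^\tau]<1$. Select the mode of largest modulus for which $A_u\not\equiv0$ for some $u\in U$.

By contraction, there are unique continuous functions $\Phi_u$ on the circle such that
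$$\Phi_u(x)=A_u(x)+\mathbb E_u\big[\rho^\tau\Phi_{u_\tau}^+(x+\tau\phi);\,u_\tau\in U\big].\tag{15}$$
Let $\eta_n$ be the supremum of $|F_d(u)-\rho^d\Phi_u(d\phi)|$ over $u\in U$ and admissible $d\ge n$. Then $\eta_n\to0$. Equations (14) and (15) give $\eta_n\le\eta_{n+1}+o(\rho^n)$. Summing over $n$ yields
$$F_d(u)=\rho^d\big(\Phi_u(d\phi)+o(1)\big).\tag{16}$$

### C. Real Modes

We cannot have $m\phi\in2\pi\mathbb Z$. In that case $\Phi_u(d\phi)$ would be constant along each unsettled class, and hence zero by (16). Equation (15) would then give $\alpha_u=0$ for every $u\in U$, contrary to the choice of mode.

Start with $m=1$. Positivity of $P_a$ gives
$$\mathbb P_u(u_\tau=u')>0\quad\text{for all }u,u'\in U.\tag{17}$$
Suppose that $\phi=\pi$. Adding (15) at $0$ and at $\pi$ gives
$$\Phi_u(0)+\Phi_u(\pi)=\mathbb E_u\big[\rho^\tau\big(\Phi_{u_\tau}^+(0)+\Phi_{u_\tau}^+(\pi)\big);\,u_\tau\in U\big].$$
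If all these positive parts vanished, (15) would give $\pm\alpha_u\le0$ for every $u$, which is impossible. By (17), the sum is therefore positive for every $u\in U$. So each unsettled state has $F_d>0$ eventually along one parity.

In this case we restart the construction with $m=2$. If $(i,e)$ is now unsettled, then $(i,e+1)$ is staying. Every unsettled class can be reached from $(i,e)$ either in one step, or in two steps through $(i,e+1)$. Hence (17) still holds.

We conclude that, for some $m\in\{1,2\}$, either $U$ is empty, or (17) holds and $\phi/\pi$ is irrational.

### D. The Zeros of $\Phi_u$

In the latter case, we claim that the zero set of each $\Phi_u$ is null.

*Case $\gamma_0=0$.* Extend the functions positively homogeneously from the circle to $\mathbb R^2$. The $A_u$ are linear, so iteration of (15) shows that the $\Phi_u$ are convex.

Suppose that the zeros of $\Phi_u$ on the circle have positive measure. The boundary of the convex cone $\{\Phi_u\le0\}$ consists of at most two rays, so some zero is an interior point of the cone. Convexity implies that $\Phi_u\ge0$ everywhere, and that $\Phi_u$ vanishes on the sector over an open arc $I$.

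If a sum of convex functions is linear on a convex open set, then each summand is affine there. Choose $t$ with $\mathbb P_u(\tau=t,u_\tau=u)>0$. By (15), $\Phi_u=\Phi_u^+$ is linear over $I+t\phi$. By induction it is linear over every arc $I+nt\phi$. These arcs cover the circle, so $\Phi_u\equiv0$.

Equations (15) and (17) now show that every $\Phi_{u'}^+$ is linear. Being non-negative, it is zero. Thus $A_{u'}=\Phi_{u'}\le0$, and linearity gives $A_{u'}\equiv0$ for every $u'\in U$. This is a contradiction.

*Case $\gamma_0>0$.* Iteration of (15) shows that $\Phi_u$ and $\Phi_u^+$ are semiconvex on the circle. Indeed, their distributional second derivatives are at least $-\max_u|\alpha_u|/(1-\rho)$. These derivatives are therefore finite measures. Let $\Phi_u''$ denote the density of the absolutely continuous part, and put $H_u=\Phi_u+\Phi_u''$.

A semiconvex function has a second-order Taylor expansion almost everywhere, with this density as its second derivative. At a non-isolated zero, such an expansion vanishes. Hence $H_u=0$ almost everywhere on $\{\Phi_u=0\}$. For the same reason, $\Phi_u^++(\Phi_u^+)''=H_u\mathbf 1_{\{\Phi_u>0\}}$ almost everywhere.

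The series of second derivatives in (15) converges in total variation. Consequently, almost everywhere,
$$H_u(x)=\gamma_0(\mathbb E_u[\rho^\tau]-1)+\mathbb E_u\big[\rho^\tau(H_{u_\tau}\mathbf 1_{\{\Phi_{u_\tau}>0\}})(x+\tau\phi);\,u_\tau\in U\big].$$
Taking positive parts and integrating gives $\max_u\|H_u^+\|_1\le\rho\max_u\|H_u^+\|_1$. So every $H_u\le0$, and the display then gives $H_u\le\gamma_0(\rho-1)<0$ almost everywhere. The zero set of $\Phi_u$ must therefore be null.

### E. Completing the Proof

Choose a greedy pattern that eventually stays on the staying classes and switches on the switching classes. For an unsettled class, the measure of the closed set $\{|\Phi_u|\le\eta\}$ tends to zero as $\eta\downarrow0$. By equidistribution, so does the upper density of $\{d:|\Phi_u(d\phi)|\le\eta\}$.

Only finitely many functions and angles arise as $(a,j)$ varies. Choose $\eta$ so that these upper densities sum to less than $\varepsilon$. Dirichlet's approximation theorem gives an even $q$ such that $\|\Phi_u(\cdot+q\phi)-\Phi_u\|_\infty<\eta/2$ for all of them. By (16), $\omega_{d+q}=\omega_d$ for all large $d$ outside the exceptional sets. ∎

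## Appendix D: Proof of Lemma 4

### A. Analyticity and Truncation

Under $\omega\in\Omega$, a run on arm $a$ in which every observation is $i_a^*$ ends by delay $d_0$. The state $(1,i_1^*,i_2^*,2)$ is therefore accessible from every state under $Q^\omega$. Hence $Q^\omega$ has one recurrent class, and (7) has a unique solution once one coordinate of $v$ is fixed. This argument needs only the positivity of column $i_a^*$ of each $P_a$.

The entries of $R^\omega$, $N^\omega$ and $Q^\omega$ are series indexed by the delay $n$ at the switch. The $n$th term depends only on $\omega_2,\dots,\omega_n$.

Consider complex matrices with unit row sums near a given instance. The absolute row sums of $P_a$, with column $i_a^*$ removed, stay uniformly below 1. The entries of all the powers $P_a^d$ stay in a compact subset of the open right half-plane. The terms of the series are thus holomorphic and bounded by $M\beta^n$, uniformly in $\omega$.

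By compactness of $\Omega$, the determinant of the normalised system (7) is bounded away from zero on a smaller complex neighbourhood. Cramer's rule shows that $g^\omega$, $v^\omega$ and $\Delta^\omega$ are holomorphic there, and gives part 1 on that neighbourhood. By Cauchy's estimates, all derivatives of $\Delta^\omega$ are jointly continuous in $(\omega,C)$.

### B. The Function $\Delta^\omega$ Is Not Identically Zero

Restrict attention to instances with independent observations. The rewards are then constants $\alpha_a=D_{\mathsf{KL}}(\mu_a\|\mu_b)$. Subtracting one constant from all rewards leaves (8) unchanged. Hence
$$\Delta^\omega=(\alpha_a-\alpha_b)\Delta_0,$$
where $\Delta_0$ is computed with reward 1 for selecting $a$ and reward 0 for selecting $b$.

Suppose that $\Delta^\omega\equiv0$. The first factor is a non-zero analytic function, so $\Delta_0\equiv0$. The series and the linear system defining $\Delta_0$ remain continuous and non-singular whenever $\mu_a(i_a^*)>0$ and $\mu_b(i_b^*)>0$. Thus $\Delta_0$ also vanishes at such boundary points.

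Let $\mu_b$ be concentrated on $i_b^*$. Let $\mu_a$ give mass $p$ to $i_a^*$ and mass $1-p$ to $i$. Then $\tau=1$ in (8). After leaving arm $a$ in state $k$, the pattern selects arm $b$ a deterministic number $n(k)\ge1$ of times. It then selects arm $a$ a random number $N$ of times, ending in a state $Y$. The law of $(N,Y)$ does not depend on $k$. Therefore
$$g^\omega=\frac{\mathbb E[N]}{\mathbb E[N]+\mathbb E[n(Y)]},\qquad\bar c^{\,\omega}(k)=-g^\omega n(k)+\text{const}.$$
Substitution in (8) gives
$$\big(\mathbb E[N]+\mathbb E[n(Y)]\big)\Delta_0=\mathbb E[n(Y)]-p\,\mathbb E[N]\big(n(i_a^*)-n(i)\big).\tag{18}$$

Let $p\downarrow0$. Suppose first that $\omega$ switches at $(a,i,i_b^*,d)$ for some $d$. The run passes that delay with probability $O(p)$, and its remaining mean length is $O(1/p)$. So $\mathbb E[N]=O(1)$, and the right-hand side of (18) has lower limit at least 1.

Otherwise, $Y=i_a^*$ and $1/p\le\mathbb E[N]\le d_0+1/p$. The right-hand side of (18) then tends to $n(i)\ge1$. Both cases contradict $\Delta_0=0$.

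### C. The Sublevel Estimate

Fix $C\in\Theta$ and $\omega_0\in\Omega$. Since $\Theta$ is connected, some directional derivative of $\Delta^{\omega_0}$, of some order $k\ge0$, is non-zero at $C$. It stays bounded away from zero for nearby patterns and instances. Compactness of $\Omega$ gives one ball $O$ about $C$, and finitely many directions and orders, that serve all patterns.

We use the following standard estimate [21]. If $|h^{(k)}|\ge c$ on an interval and $k\ge1$, then $\{|h|\le t\}$ has measure at most $M_k(t/c)^{1/k}$. Apply it on lines in the chosen direction and use Fubini's theorem. For $k=0$, the sublevel set is empty when $t$ is small. This proves part 2. ∎

## Appendix E: Proof of Lemma 5

### A. The Base Values

At $C_\delta$, every row of $P_3^d$ equals $\mu_3=[\frac14,\frac14,\frac12]$ for $d\ge2$. Put
$$\begin{aligned}
\alpha&=D_{\mathsf{KL}}(\mu_1\|\mu_2)=D_{\mathsf{KL}}(\mu_1\|\mu_3)=\tfrac53\log2-\log3\approx0.05663,\\
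\alpha'&=D_{\mathsf{KL}}(\mu_2\|\mu_1)=D_{\mathsf{KL}}(\mu_3\|\mu_1)=\log3-\tfrac32\log2\approx0.05889.
\end{aligned}$$
Also $D_{\mathsf{KL}}(\mu_2\|\mu_3)=\frac14\log2>0.17$. For $k\ge4$, both $D_{\mathsf{KL}}(\mu_1\|\mu_k)$ and $D_{\mathsf{KL}}(\mu_2\|\mu_k)$ exceed $0.5$.

Let $u_i=D_{13}(1,i)-\alpha$, evaluated at $C_\delta$. The function $t\mapsto D_{\mathsf{KL}}(\mu_1\|\mu_3+t[1,1,-2])$ is strictly convex, with derivative $-4/3$ at zero. For small $\delta>0$, it follows that
$$u_1<0<u_2,\qquad u_i=0\ \ (i\ge3),\qquad\bar u:=(u_1+u_2)/3>0.$$
All these numbers are $O(\delta)$.

At $C_\delta$, we have $\psi=0$, $W\equiv J=\alpha'$, $h_2=0$ and $\ell_2=\kappa_2=\alpha$. Moreover,
$$h_3(i)=u_i-\bar u,\qquad\ell_3=\alpha+\bar u,\qquad\kappa_3=\alpha+u_1+\bar u.$$
Thus $w^\star=\bar u/(\alpha'+u_1+\bar u)$, and part 1 holds at $C_\delta$ for small $\delta$. It holds nearby because the powers $P_a^d$ are continuous in $C$, uniformly in $d$.

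### B. Simple Pairs

For $b\in\{2,3\}$, define $H_b(s)=h_b(i_1)$ if $d_1=1$. At return states, define $H_b(s)=D_{1b}(2,1)-\ell_b+(P_1^2h_b)(1)$. With $s'$ denoting the next state, the quantity
$$\mathbf 1_{\{a=1\}}D_{1b}(s_1)-\ell_b+\mathbb E[H_b(s')|s,a]-H_b(s)\tag{19}$$
is zero on simple pairs of types (i) and (iii). It equals $-\kappa_b$ on those of type (ii). Integrating against a flow proves part 2.

Let $r(s,a)$ be the reward whose integral is $L_3+\lambda L_2$. It equals $D_{13}+\lambda D_{12}$ for arm 1, $\lambda D_{21}$ for arm 2, $D_{31}$ for arm 3, and zero for the other arms. Put $g=\ell_3+\lambda\ell_2$ and
$$V(s)=\begin{cases}
H_3(s)+\lambda H_2(s)+\lambda\big(W_{d_2}(i_1,i_2)-J\big),&d_1=1,\\
H_3(s)+\lambda H_2(s)+\lambda\psi(i_2),&s\text{ a return state},\\
-\bar u+|u_1|/2,&\text{otherwise}.
\end{cases}$$
Define
$$\Lambda(s,a)=g+V(s)-r(s,a)-\mathbb E[V(s')|s,a].$$
This function is continuous, and (1) gives (10).

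Write $i=i_1$ and $s_2=(d,j)$. Using (9), (19) and $\lambda(J-\kappa_2)=\kappa_3$, we find that $\Lambda$ takes the following values on simple pairs of types (i), (ii) and (iii), respectively:
$$\lambda\Big(W_d(i,j)-\sum_kP_1(k|i)W_{d+1}(k,j)\Big),\qquad\lambda\big(W_d(1,j)-\xi_d(j)\big),\qquad0.$$
By the dynamic programming equation for $W$, these values are non-negative and vanish exactly on the greedy pairs.

### C. The Remaining Pairs

We claim that $\Lambda\ge|u_1|/2$ on every non-simple pair at $C_\delta$. At this instance, $V=u_{i_1}-\bar u$ when $d_1=1$, and $V=-\bar u$ at return states.

- *Arm 1.* The state has $d_1\ge2$ and is not a return state. Here $r-g=-\bar u$ and $\mathbb E[V(s')]=0$, so $\Lambda=|u_1|/2$.
- *Arm 2.* The state is not an opportunity, so $V(s)\ge-\bar u$ and $V(s')=-\bar u+|u_1|/2$. Also $r-g=\lambda\alpha'-g=u_1$. Hence $\Lambda\ge|u_1|/2$.
- *Arms $3,\dots,K$.* As $\delta\downarrow0$, we have $V=O(\delta)$, $r\le\alpha'+O(\delta)$, and $g\to\alpha\alpha'/(\alpha'-\alpha)>1.4$. Hence $\Lambda>1$ for small $\delta$.

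Finally, $\Lambda$ is continuous in $C$, uniformly in $(s,a)$. It therefore remains positive on all non-simple pairs in a neighbourhood of $C_\delta$. ∎

## Appendix F: Proof of Lemma 6

First let $S=3$, and put $y=(-(1+\mathrm i)/2,\,1,\,\mathrm i)^\top$. Then $\mu_2y=0$, and $(\mathbf 1,y,\bar y)$ is a basis of $\mathbb C^3$. Let $(\mu_2,z,\bar z)$ be the dual basis. The vector $\log(\mu_2/\mu_1)$ is real and non-constant, so $z\log(\mu_2/\mu_1)\ne0$. For larger $S$, set $y(k)=y(3)$ for $k>3$, and replace $z$ by $[z_1,z_2,z_3]$. All these inner products are unchanged.

In $C_\delta$, replace $P_2$ by $\mathbf 1\mu_2+2\operatorname{Re}(\mathrm i\rho_0yz)$, where $\rho_0>0$ is small. The resulting instance lies in $O_\delta$, and $\mathrm i\rho_0$ is a simple eigenvalue of its second TPM. On a small ball $\mathcal U\subset O_\delta$ about this instance, the eigenvalue $\zeta=\rho e^{\mathrm i\phi}$ and its eigenvectors $y,z$ vary smoothly. Moreover,
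$$P_1^d=\mathbf 1\mu_1+N_1^d,\qquad P_2^d=\mathbf 1\mu_2+2\operatorname{Re}(\zeta^dyz)+N_2^d.\tag{20}$$
Both $N_1$ and $N_2$ vanish at the centre. We may therefore take $\mathcal U$ so small that $\|N_1\|,\|N_2\|<\rho^2$ and $|\phi-\pi/2|<\pi/18$.

Taylor's formula gives
$$\xi_d(j)-\xi_\infty=\operatorname{Re}(\gamma_j\zeta^d)+O(\rho^{2d}),\qquad\gamma_j=2y(j)\,z\big(\log(\mu_2/\mu_1)+\psi\big).\tag{21}$$
As $\rho_0$ and the radius of $\mathcal U$ decrease, $\psi\to0$. Choosing the radius small enough for each $\rho_0$, we keep $|\gamma_j|$ bounded below and the implied constant bounded above. We may thus assume that $\rho\le1/10$ and that the remainder in (21) is at most $|\gamma_j|\rho^d/10$ for all $d\ge2$. Let $\vartheta_j$ be a continuous argument of $\gamma_j$.

If $\cos(d\phi+\vartheta_j)\ge1/2$, then $\xi_d(j)-\xi_\infty\ge0.4|\gamma_j|\rho^d$. Every later payoff exceeds $\xi_\infty$ by at most $0.11|\gamma_j|\rho^d$. Hence $G_d(j)<0$.

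If $\cos(d\phi+\vartheta_j)\le-1/2$, then $\xi_d(j)<\xi_\infty$. Since $\tau=\infty$ is allowed, $G_d(j)>0$.

Finally, $\phi$ can be varied in (20) with everything else fixed. Its gradient is therefore non-zero, and its level sets are smooth hypersurfaces. A countable union of them is null and meagre. ∎

## Appendix G: Proof of Proposition 4

Fix an instance in $\mathcal U$. Vary only $\phi$ in (20), over an arbitrarily short compact interval $I$. By (12),
$$J=\kappa_2-\kappa_3+\frac{\kappa_3(\ell_3-\ell_2)}{\ell_3-T^\star},$$
and the denominator is positive. It therefore suffices to find an interior point of $I$ at which $J$ is not differentiable.

A *timing rule* $\omega$ is a set of pairs $(d,j)$ at which an opportunity is taken. Let $p_j^\omega(d)$, for $2\le d\le\infty$, be the resulting law of the delay after observing $j$. It does not depend on $\phi$. Define $(J^\omega,\psi^\omega)$ by
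$$J^\omega+\psi^\omega(j)=\sum_dp_j^\omega(d)\,\xi_d^\omega(j),\qquad\mu_2\psi^\omega=0,\tag{22}$$
where $\xi^\omega$ is $\xi$ with $\psi^\omega$ in place of $\psi$.

The stochastic matrix with rows $\sum_dp_j^\omega(d)P_2^d(\cdot|j)$ has entries bounded below, uniformly in $\omega$. Its derivative in $\phi$ is uniformly bounded, as is that of the reward vector in (22). Thus $J^\omega$ and $\psi^\omega$ are continuously differentiable, with derivatives bounded uniformly in $\omega$. Comparing (9) with (22) gives $J^\omega\le J$.

A greedy timing rule attains $W$. Indeed, $W$ evaluated along the stopped trajectory is a bounded martingale, and $W_d\to\xi_\infty$. For such a rule, $(J^\omega,\psi^\omega)=(J,\psi)$.

Fix $j$ and a large $d$. As $\phi$ ranges over $I$, the angle $d\phi+\vartheta_j$ makes several full turns. By (11) and continuity, $G_d(j)=0$ at an interior point $\phi_0$. Choose a rule $\omega$ that is greedy at $\phi_0$ and contains $(d,j)$. Let $\omega'=\omega\setminus\{(d,j)\}$, which is also greedy at $\phi_0$. Both $J^\omega$ and $J^{\omega'}$ touch $J$ from below at $\phi_0$. We show that their slopes differ.

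Let $\pi'$ be the stationary distribution of the stochastic matrix associated with $\omega'$. Let $\tau\ge1$ be the additional wait under $\omega'$ after passing the opportunity at $(d,j)$. Put
$$\widehat G(\phi)=\mathbb E[\xi_{d+\tau}^\omega(j)]-\xi_d^\omega(j).$$
For every $k$,
$$\sum_np_k^{\omega'}(n)\,\xi_n^\omega(k)=J^\omega+\psi^\omega(k)+\mathbf 1_{\{k=j\}}\,p_j^\omega(d)\,\widehat G.$$
Averaging under $\pi'$ gives
$$J^{\omega'}-J^\omega=\pi'(j)\,p_j^\omega(d)\,\widehat G.\tag{23}$$
The first two factors on the right are positive, and $\widehat G(\phi_0)=0$.

Let $\gamma_j^\omega$ be the coefficient in (21) with $\psi^\omega$ in place of $\psi$. With the convention $\zeta^\infty=0$,
$$\widehat G(\phi)=\operatorname{Re}\big(B(\phi)\zeta^d\big)+e(\phi),\qquad B=\gamma_j^\omega\big(\mathbb E[\zeta^\tau]-1\big).$$
The derivative $B'$ is bounded uniformly in $d$ and $\omega$, and $|B(\phi_0)|\ge0.9|\gamma_j|$ is bounded below. In (20), the matrices $N_1,N_2$ are fixed and $\partial_\phi P_2^n=O(n\rho^n)$. Taylor's formula therefore gives $e=O(\rho^{2d})$ and $e'=O(d\rho^{2d})$.

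At $\phi_0$, the real part of $B\zeta^d$ is $O(\rho^{2d})$. For large $d$, its imaginary part thus has modulus at least $c\rho^d$, with $c>0$ independent of $d$. Hence
$$\widehat G'(\phi_0)=-d\,\operatorname{Im}(B\zeta^d)+O(\rho^d)\ne0.$$
By (23), two differentiable functions touch $J$ from below at $\phi_0$ with different slopes. So $J$ is not differentiable at $\phi_0$. ∎

## References

[1] P. N. Karthik, K. S. Reddy, and V. Y. F. Tan, "Best arm identification in restless Markov multi-armed bandits," *IEEE Transactions on Information Theory*, vol. 69, 2023. Section references are to arXiv:2203.15236, March 2022.

[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Conference on Learning Theory*, 2016, pp. 998–1027.

[3] V. Moulos, "Optimal best Markovian arm identification with fixed confidence," *Advances in Neural Information Processing Systems*, vol. 32, 2019.

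[4] H. Chernoff, "Sequential design of experiments," *The Annals of Mathematical Statistics*, vol. 30, no. 3, pp. 755–770, 1959.

[5] P. N. Karthik and R. Sundaresan, "Detecting an odd restless Markov arm with a trembling hand," *IEEE Transactions on Information Theory*, vol. 67, no. 8, pp. 5230–5258, 2021.

[6] P. N. Karthik, V. Y. F. Tan, A. Mukherjee, and A. Tajer, "Optimal best arm identification with fixed confidence in restless bandits," arXiv:2310.13393, 2023.

[7] M. Zhou, V. Y. F. Tan, and M. Zhang, "Timely best arm identification in restless shared networks," arXiv:2603.15078, 2026.

[8] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *Theoretical Computer Science*, vol. 558, pp. 62–76, 2014.

[9] J. Niño-Mora, "Markovian restless bandits and index policies: A review," arXiv:2601.13045, 2026.

[10] E. J. Sondik, "The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs," *Operations Research*, vol. 26, 1978.

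[11] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," *Journal of Machine Learning Research*, vol. 20, 2019.

[12] T. Bousch and J. Mairesse, "Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture," *Journal of the American Mathematical Society*, vol. 15, 2002.

[13] B. R. Hunt and E. Ott, "Optimal periodic orbits of chaotic systems," *Physical Review Letters*, vol. 76, 1996.

[14] G. Contreras, "Ground states are generically a periodic orbit," *Inventiones Mathematicae*, vol. 205, 2016.

[15] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*. Springer, 1987.

[16] M. Agarwal, "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv preprint, 2018.

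[17] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Annals of Mathematics*, vol. 180, 2014.

[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, 1996.

[19] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, vol. 85, 1994.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[21] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *Journal of the American Mathematical Society*, vol. 12, 1999.
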